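# Lexicographic Unranking of Multiset Permutations Is P-Complete

Claude

*Autonomous unpublished manuscript*

*Summary.* The lexicographic rank of a permutation of a multiset can be computed by threshold circuits of constant depth and polynomial size. We ask whether the inverse map can also be computed in parallel. For permutations of $1,2,\dots,\sigma$ it can. For permutations of $1,1,2,2,\dots,\sigma,\sigma$, with $\sigma$ unbounded, we prove that unranking is P-complete, by a reduction that turns a circuit with $g$ nodes into a word of length $O(g)$. Hence it has no polylogarithmic-time algorithm on polynomially many processors unless P = NC. Unranking is also NC¹-hard over a fixed alphabet of 52 letters, and SC-hard over alphabets of polylogarithmic size. All these results concern the worst case.

## 1 Introduction

Let $S$ be the set of words in which every letter occurs a prescribed number of times, that is, the set of permutations of a multiset. Cover's enumerative code [1] maps a word of $S$ to its rank in the lexicographic order, and the decoder recovers the word from the rank. Ordinary permutations and binary words of a given weight are special cases. Closely related maps are used in communications as constant-composition distribution matchers [2].

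Ryabko [3] gave an encoder and a decoder that spend polylogarithmic time per letter when the ratios of consecutive prefix counts are short, easily computed fractions, as they are here. Both algorithms cut the word in halves. The encoder can treat the halves simultaneously, but the decoder has to finish the left half before it starts the right one. We ask whether this difference is unavoidable.

Recent work on fast decoding, such as [4, 5], concerns sequential time. Parallel algorithms for ranking are known for several classes of languages [6]. For binary words of length $n$ and weight $k$, Fehenberger et al. [7] rank in parallel and unrank in $\min(k,n-k)$ consecutive rounds. They call the usual method for general multisets inherently sequential, but this is a statement about one algorithm. We know of no earlier hardness result for the problem itself.

The nearest hardness results are of two kinds. Karloff and Ruzzo [8] proved that two greedy numerical problems, iterated remainders and the superincreasing knapsack, are P-complete. There the circuit is written into long moduli or weights supplied with the input, whereas here the weights are multinomial coefficients and cannot be chosen. Boppana and Lagarias [9] and Håstad [10] designed maps that are easy for shallow circuits and hard for them to invert. We show that the ordinary lexicographic rank behaves in this way:

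* If every letter occurs once, logarithmic space suffices for decoding. If every letter occurs twice, decoding is P-complete. A polynomial-size decoder of depth $O(n^{1-\varepsilon})$ for these words of length $n$ would give every Boolean circuit with $g$ nodes an equivalent one of polynomial size and depth $O(g^{1-\varepsilon})$, for $0<\varepsilon<1$.
* A decoder over $5w+22$ letters can execute any straight-line Boolean program with $w$ bits of memory, using words of polynomial length. In particular, decoding over 52 letters is not in TC⁰ unless TC⁰ = NC¹.

We do not settle whether decoding over a fixed alphabet is in NC, and we prove no hardness for the binary alphabet.

Section 2 explains the idea, and Section 3 gives the routine upper bounds. The two main theorems are proved in Sections 4 and 5.

## 2 The Main Idea

Start from the multiset $abbcde$ and store one bit by deleting either $e$ or $a$. In both cases 60 permutations remain. For $abbcd$, the ranks $12,\dots,17$ belong to the words that begin with $ba$. For $bbcde$, the same ranks belong to the words that begin with $bd$.

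So a decoder that is given one of these ranks reads the stored bit and deletes different letters according to its value. It then continues with a residual rank that does not depend on the bit. The unused letters can therefore serve as a memory, and the rank as a program.

To make this precise, we regard a word as a sequence of removals from the multiset. The remaining letters are kept in a sorted *row*, whose positions are numbered from 0. A letter *starts* at the position of its first copy. It is a *single* or a *pair* if its current multiplicity is 1 or 2.

Let $v$ be a block of consecutive removals. Suppose that just before its $i$-th removal the row has length $N_i$, and that the letter removed starts at $C_i$ and has multiplicity $c_i$. As in [3], put

$$
\lambda(v)=\sum_i \frac{C_i}{N_i}\prod_{j<i}\frac{c_j}{N_j},\qquad \rho(v)=\prod_i\frac{c_i}{N_i}. \tag{1}
$$

Among the permutations of the current row, the fraction $C_i/N_i$ begin with a smaller letter, and the fraction $c_i/N_i$ begin with the letter removed. Hence $\operatorname{rank}(u)=|S|\lambda(u)$. Also $\lambda(vv')=\lambda(v)+\rho(v)\lambda(v')$. So if $u$ consists of blocks $v_1,\dots,v_k$ followed by all remaining letters in increasing order, then

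$$
\operatorname{rank}(u)=|S|\sum_{i=1}^{k}\lambda(v_i)\prod_{j<i}\rho(v_j). \tag{2}
$$

Given a circuit, we shall define a word $u$ that records its evaluation. The blocks of $u$ will depend on the values of the gates, but their numbers $\lambda$ and $\rho$ will not. By (2), the rank of $u$ can then be found without evaluating the circuit, while any decoder must produce $u$.

Two kinds of blocks are needed.

**Lemma 1.** *Let the row have even length $N$, let $x\in\{0,1\}$, and let a pair start at $j-x$. Let a block remove one copy of this pair and then two singles. Let the positions of these singles, each at the time of its removal, be*

$$
\alpha,\quad N/2-1+\beta\quad\text{if }x=0,\qquad\qquad N/2+\alpha,\quad \beta\quad\text{if }x=1 .
$$

*Then, for either value of $x$,*

$$
\lambda=\frac jN+\frac{2\alpha+1}{N(N-1)}+\frac{2\beta}{N(N-1)(N-2)},\qquad \rho=\frac{2}{N(N-1)(N-2)}. \tag{3}
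$$

Proof. The value of $\rho$ is immediate. For $x=0$ and $x=1$, respectively, (1) gives

$$
\lambda=\frac jN+\frac{2\alpha}{N(N-1)}+\frac{N-2+2\beta}{N(N-1)(N-2)},
$$

$$
\lambda=\frac{j-1}N+\frac{N+2\alpha}{N(N-1)}+\frac{2\beta}{N(N-1)(N-2)}.
$$

Both expressions equal the one in (3). ∎

**Lemma 2.** *Let the row have length $N=PD+1$. Let a block remove first a letter of multiplicity $P$ that starts at $C-s$, and then a letter of multiplicity $m$ that starts at $E+sD$ in the new row. Then, whatever $s$ is,*

$$
\lambda=\frac{CD+E}{ND},\qquad \rho=\frac{m}{ND}. \tag{4}
$$

Proof. By (1), $\lambda=\dfrac{C-s}{N}+\dfrac PN\cdot\dfrac{E+sD}{PD}$ and $\rho=\dfrac PN\cdot\dfrac m{PD}$. ∎

## 3 Parallel Ranking (or Encoding)

A multiset of $n$ letters is given by its sorted row, so multiplicities are in unary. Ranks are in binary. By DECODE we mean the following problem: given a multiset, a rank $y$, an index $i$ and a letter $a$, decide whether the $i$-th letter of the word of rank $y$ is $a$. We write $S(\sigma,K)$ for the set of words in which each of $\sigma$ letters occurs exactly $K$ times.

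TC⁰ refers to polynomial-size, constant-depth circuits with majority gates, and NC¹ to polynomial-size, logarithmic-depth circuits of fan-in two. Both are taken DLOGTIME-uniform [11]. NC allows polylogarithmic depth. SC is the class of languages decided simultaneously in polynomial time and polylogarithmic space. Explicit depth bounds below refer to fan-in two, and all reductions are many-one.

We use the following known facts.

* TC⁰ is closed under composition. It contains counting and iterated addition [11], and also iterated multiplication and division of binary integers [12].
* TC⁰ ⊆ NC¹. Functions in NC¹ are computable in logarithmic space. Functions computable in logarithmic space have circuits of polynomial size and depth $O(\log^2n)$; see [13].

Let $e$ be $n$ minus the number of distinct letters.

**Theorem 1.**

*i) Ranking of multiset permutations is in TC⁰. So is the evaluation of (2) from the multiset and the fractions $\lambda(v_i),\rho(v_i)$.*

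*ii) Unranking can be done in polynomial time, and by polynomial-size circuits of depth $O((e+1)\log^2n)$. For $e=0$ it can be done in logarithmic space.*

Proof. The numbers $C_i$ and $c_i$ are obtained by counting, and $|S|$ is a quotient of products of factorials. Over a common denominator, (2) is a sum of products followed by one exact division. This gives i).

For ii), let the current row have length $N$ and $M$ permutations. Let $y$ be the residual rank and put $z=y/M$. The next letter occupies position $\lfloor Nz\rfloor$. If it is a single, the new value of $z$ is the fractional part of $Nz$. So if the first $t$ letters removed are singles, the next one occupies position

$$
d_t=\lfloor zN(N-1)\cdots(N-t)\rfloor \bmod (N-t)
$$

of the row that then remains. All the $d_t$ are computable in TC⁰. To find the corresponding position in the initial row, start with $q=d_t$ and, for $i=t-1,\dots,0$, increase $q$ by one if $q\ge d_i$. This takes logarithmic space.

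One round outputs the block $v$ found in this way, up to and including the first letter that is not a single. It then replaces $y$ by $y-M\lambda(v)$. Every round except the last decreases $e$ by one, so there are at most $e+1$ rounds. ∎

*Remark.* Other orders allow depth $O(\log^2n)$ in both directions for every multiset. As in [7], record the places of each letter among the letters not smaller than it. This gives a tuple of binary words of known weights, whose ranks can be combined in a mixed radix. In the spirit of [14], order binary words first by the weight of the left half and then, recursively, by the ranks of the two halves. Each of the $O(\log n)$ levels needs only sums of products of binomial coefficients, comparisons and a division, and so is in TC⁰. The hardness proved below is thus due to the lexicographic order.

## 4 Decoding When Every Letter Occurs Twice

Consider a circuit with $g$ nodes in topological order. Each node is a constant or a NOR gate applied to two earlier nodes, and the last node is a gate. Deciding whether the last node has value 1 is P-complete under logarithmic-space reductions [15, 13]. We call a quantity *public* if it is computed in TC⁰ from the description of the circuit and the multiset. We now construct the word $u$.

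**The row.** A *cell* is a set of consecutive letters, and its *pattern* is the list of their nonzero multiplicities. In patterns, an exponent denotes repetition. Let $f_v$ be the number of times that node $v$ is used as an argument. We take

* for every node $v$, a cell $V_v$ with pattern $1\,2^{2f_v}\,1$;
* for every gate $v$, a cell $A_v$ with pattern $1\,1\,2\,2\,1\,1$ and a cell $T_v$ with pattern $1$.

Since $\sum f_v\le2g$, the cells occupy $Z\le19g$ positions. To their right we put a *reserve* of $62g-Z$ singles.

This row can be obtained from any multiset that has at least $62g$ letters of multiplicity at least two. The word $u$ begins by removing all surplus copies in increasing order. After that it spends an even number of letters, at most 24, on each node. Thus the length $N$ of the row before each operation below is even and satisfies

$$
N\ge 38g\ge 2Z. \tag{5}
$$

**Moves.** Suppose that a pair in some cell starts at $j-x$, where $x\in\{0,1\}$, and let $Y$ be another cell. A *direct move* to $Y$ begins with the block of Lemma 1. Here $\alpha$ and $\beta$ are the last and the first position of $Y$, respectively, after the copy of the pair has been removed. The move then removes the last letter of the row, which makes the length even again. An *inverted move* is the same, with $\alpha$ and $\beta$ exchanged.

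We have $0\le\alpha,\beta\le Z-2$, so (5) gives

$$
Z\le N/2+\alpha\le N-2,\qquad Z-1\le N/2-1+\beta\le N-3 .
$$

Hence each of these two positions, when it is used, exists and lies in the reserve. The fourth removal is also from the reserve. Removals from the reserve do not change positions in the cells.

The effect of a direct move on the cells is therefore as follows. The pair becomes a single, and $Y$ loses its first letter if $x=1$ and its last letter if $x=0$. An inverted move exchanges the two cases. Lemma 1 applies provided that the letter lost by $Y$ is a single, which will always be so.

**Values of nodes.** The value $x$ of node $v$ is stored by removing the first letter of $V_v$ if $x=1$, and the last letter if $x=0$. For a constant node we do this directly, and also remove the last letter of the reserve.

The pairs of $V_v$ are then used from left to right. When $i$ of them have become singles, the next one starts at offset $i+1-x$ in the cell. So a *move from* $V_v$ takes $j$ at offset $i+1$, and $2f_v$ such moves are available.

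**Gates.** For $v=\mathrm{NOR}(a,b)$, let $s\in\{0,1,2\}$ be the number of arguments with value 0. We make six moves.

1. Make inverted moves from $V_a$ and from $V_b$ to $A_v$. They remove $s$ singles on the left and $2-s$ on the right. The pattern of $A_v$ becomes $1^{2-s}\,2\,2\,1^{s}$.

2. Make a direct move from $A_v$ to $T_v$, with $j$ at offset 2. For $s=0$ the left pair starts at $j$. For $s=1$ it starts at $j-1$. For $s=2$ the right pair starts at $j$. So the move is defined in every case. The pattern becomes $1^{2-s}\,1\,2\,1^s$ if $s\le1$, and $2\,1\,1^2$ if $s=2$.

3. Make direct moves from $V_a$ and from $V_b$ to $A_v$. They remove the $2-s$ outer singles on the left and the $s$ on the right. The pattern becomes $1\,2$ if $s\le1$, and $2\,1$ if $s=2$.

4. The remaining pair now starts at offset $1-x$, where $x$ is the value of $v$. Make a direct move from $A_v$ to $V_v$, with $j$ at offset 1. This stores $x$.

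The nodes are processed in order, and $u$ ends with the remaining letters in increasing order.

**Theorem 2.**

*i) Given a circuit with $g$ nodes and a multiset with at least $62g$ letters of multiplicity at least two, one can compute in TC⁰ an instance of DECODE for this multiset whose answer is the value of the circuit.*

*ii) For every fixed $K\ge2$, DECODE for the sets $S(\sigma,K)$, $\sigma=1,2,\dots$, is P-complete under logarithmic-space reductions.*

*iii) Suppose that $S(\sigma,2)$ can be unranked by circuits of polynomial size and depth $d(\sigma)$. Then every NOR circuit with $g$ inputs and gates in all has an equivalent Boolean circuit of size polynomial in $g$ and depth $d(62g)+O(\log g)$.*

Proof. The list of operations is public. Every move takes one letter from its source cell, one from its target cell and two from the reserve, whatever the value of $x$. Hence the size of a cell at any moment is found by counting the earlier operations that name it. Its first position is the sum of the sizes of the cells to its left. The number of earlier moves from $V_v$ is also a count. So $N,j,\alpha,\beta$ are public for every move, and by (3) so are $\lambda$ and $\rho$.

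All other removals before the sorted ending have a public start and multiplicity, and we treat them as blocks of one letter. By (2) and Theorem 1, $y=\operatorname{rank}(u)$ is public.

The first letter of the last move has a public index in $u$. By item 3, it belongs to the left pair of the last cell $A_v$ if the circuit has value 1, and to the right pair otherwise. This proves i).

Taking $\sigma=62g$ gives the hardness in ii). Membership in P follows from Theorem 1.

For iii), fix the circuit and substitute its input bits for the constant nodes. Since TC⁰ ⊆ NC¹, the rank $y$ is computed from these bits in polynomial size and depth $O(\log g)$. Apply the decoder and inspect one letter. ∎

Together, Theorems 1 and 2 describe multisets with bounded multiplicities. If $r$ letters are repeated, depth $O((r+1)\log^2n)$ suffices, and the problem contains the evaluation of arbitrary circuits with $\lfloor r/62\rfloor$ nodes.

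## 5 Decoding over a Small Alphabet

The preceding construction spends new letters on every gate. Over a small alphabet the memory must be erased and used again, and this will be done with Lemma 2.

A *program of width $w$ and length $t$* is a list of $t\ge1$ instructions $x_k:=\mathrm{NOR}(x_i,x_j)$ on bits $x_1,\dots,x_w$, which are initially 0. The indices need not be distinct. The output is the last value assigned. "Public" now refers to the description of the program. Put

$$
\sigma=5w+22,\qquad H=13t+\sigma,\qquad B=9H^2,\qquad K=9H^3. \tag{6}
$$

We construct a word $u\in S(\sigma,K)$.

**The row.** The alphabet consists of the following groups of letters, in this order.

$$
\begin{array}{ll}
X_1,\dots,X_w: & l\;\;p_1\;p_2\;z\;\;r\quad\text{(five new letters for each)}\\[2pt]
\text{adder}: & l^O\;p_1^O\;p_2^O\;\;\,l^I\;p_1^I\;p_2^I\;p_3^I\;z^I\;r^I\;\;\,r^O\\[2pt]
\text{comparator}: & h_0\;\;p'_1\;p'_2\;p'_3\;z'\;\;h_1\;\;p_1^Y\;p_2^Y\;p_3^Y\;z^Y\;\;h_2\\[2pt]
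\text{filler}: & f
\end{array}
$$

The letters $l,r,h$ are *ends*, the letters $p$ are *probes*, and the letters $z$ are *spacers*. The word $u$ begins by reducing all ends and probes to multiplicity $H$, and all spacers to multiplicity $B$. Spacers are not removed again until the sorted ending.

The *registers* are $X_1,\dots,X_w$, the register $I$ with ends $l^I,r^I$, the register $O$ with ends $l^O,r^O$, and the register $Y$ with ends $h_1,h_2$. A register *at level $m$*

* is *blank* if its ends have multiplicities $(m,m)$;
* *holds* 1 if they are $(m-1,m)$;
* *holds* 0 if they are $(m,m-1)$.

Thus a register that holds $s$ displaces all letters between its ends by $s$ positions to the left. The comparator is blank if $h_0,h_1,h_2$ have equal multiplicities.

**Transfers.** A *transfer* is a block as in Lemma 2. It removes a probe that is displaced by $s$, and then an end that depends on $s$. Two kinds are used repeatedly. In both, $R$ holds $s$. We denote by $m$ the level of the target register, by $E$ its first position, and by $G$ the number of letters between its ends, all taken after the copy of the probe has been removed.

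* $R\to R'$, where $R'$ is blank. Remove the probe $p_1$ of $R$. Then remove the left end of $R'$ if $s=0$, or its right end if $s=1$. This end has multiplicity $m$ and starts at $E+sD$, where $D=m+G$. Afterwards $R'$ holds $1-s$.

* *Clear* $R$. Remove the probe $p_2$ of $R$. Then remove the left end of $R$ if $s=0$, or its right end if $s=1$. This end has multiplicity $m$ and starts at $E+sD$, where $D=m-1+G$. Afterwards $R$ is blank at level $m-1$.

**Instructions.** Between instructions, each $X_i$ holds $x_i$, while $I$, $O$ and the comparator are blank. The instruction $x_k:=\mathrm{NOR}(x_i,x_j)$ takes 13 transfers.

*Steps 1–3.* $X_i\to I$; clear $X_i$; $I\to X_i$.

*Steps 4–6.* $X_j\to O$; clear $X_j$; $O\to X_j$.

Now $X_i$ and $X_j$ hold their old values. They have been rewritten so that their probes can be prepared for another use, as described below. The registers $I$ and $O$ hold $1-x_i$ and $1-x_j$, so $p_3^I$ is displaced by $s=2-x_i-x_j$.

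*Step 7.* Remove $p_3^I$ and then $h_s$. We shall arrange that the two gaps between $h_0,h_1,h_2$ contain the same number $G$ of letters. Let $m$ be the common multiplicity of these ends, and let $E$ be the start of $h_0$. Then $h_s$ starts at $E+sD$, where $D=m+G$.

*Steps 8–9.* Clear $O$; clear $I$.

*Step 10.* The probe $p'_3$ is displaced by $s'$, where $s'=1$ if $s=0$ and $s'=0$ otherwise. Remove $p_3'$ and then $h_{s'}$. This end still has multiplicity $m$. It starts at $E+s'D$, where now $D=m-1+G$, with $E$ the current start of $h_0$ and $G$ the current size of the first gap. The multiplicities of $h_0,h_1,h_2$ become

$$
(m-1,\,m-1,\,m)\ \text{ if } s\le1,\qquad (m-1,\,m,\,m-1)\ \text{ if } s=2 .
$$

So the first position of $Y$ no longer depends on $s$, and $Y$ holds $x_i\vee x_j$.

*Steps 11–13.* Clear $X_k$; $Y\to X_k$; clear $Y$.

After these steps $X_k$ holds $\mathrm{NOR}(x_i,x_j)$, and $I$, $O$ and the comparator are blank again.

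**The length of the row.** Lemma 2 also requires $N=PD+1$. Number all transfers by $\tau=1,\dots,13t$ and put $P_\tau=H-\tau$, so that $P_\tau\ge\sigma$.

To *tune* a blank register, reduce each of its own probes to multiplicity $P_\tau$, where $\tau$ is the next transfer that uses this probe. A probe that is never used again is left alone. The comparator is tuned in the same way, except that $p'_q$ and $p_q^Y$ are both reduced to the value for the next transfer that uses either of them. For $q=1,2,3$ these transfers are steps 12, 13 and 10. Tuning therefore makes the two gaps equal.

Before the first instruction, tune every $X_i$ and remove one copy of its right end, so that it holds 0. Then precede transfer $\tau$ by two actions:

(a) at steps 1, 3, 4, 6, 7 and 12, tune the blank target;

(b) remove copies of the filler until the row has length $N_\tau=P_\tau D_\tau+1$.

Here $D_\tau$ is the number $D$ of transfer $\tau$, which does not depend on the filler. After the last transfer, $u$ lists the remaining letters in increasing order.

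**Theorem 3.**

*i) Given a program of width $w$ and length $t$, one can compute in TC⁰ an instance of DECODE for $S(\sigma,K)$, with $\sigma$ and $K$ as in (6), whose answer is the output of the program.*

*ii) DECODE for the sets $S(52,K)$, $K=1,2,\dots$, is NC¹-hard under TC⁰ reductions.*

*iii) Every language in SC reduces in logarithmic space to DECODE for words of length $n$ over $O(\log^kn)$ letters, where $k$ depends on the language. If all these problems are in NC, then SC ⊆ NC.*

Proof. First we check that all the removals are possible.

A level decreases at most three times per instruction, so no end is exhausted. Before a probe is tuned for transfer $\tau$, its multiplicity is $H$, or $P_\tau$, or at least $P_{\tau'}-1$ for some $\tau'<\tau$. In each case it is at least $P_\tau$. The list of steps shows that every probe is tuned before its first use and between any two of its uses. So the probe of transfer $\tau$ has multiplicity exactly $P_\tau$.

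Each $D_\tau$ is the total multiplicity of one spacer and at most eight ends and probes. Hence

$$
B\le D_\tau\le B+8H .
$$

It follows that $N_1\le(H-1)(B+8H)+1\le K$. The filler initially has $K$ copies, so the row is long enough for the first action (b). Further,

$$
N_\tau-N_{\tau+1}\ \ge\ P_\tau B-(P_\tau-1)(B+8H)\ \ge\ B-8H^2=H^2\ \ge\ 6H+2 .
$$

A transfer removes two letters and a tuning at most $6H$. So the row is also long enough for every later action (b). Finally, the letters other than the filler occupy fewer than $\sigma B\le P_\tau D_\tau$ positions. So the length $N_\tau$ can be reached by removing the filler alone. Thus $u$ is well defined, and Lemma 2 applies to every transfer.

Next we check that the parameters are public. The list of steps is public, and the following quantities are read from it directly.

* The level of a register is $H$ minus the number of its earlier clearings. For the comparator we count the clearings of $Y$.
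* The two ends of $X_i$, $I$ or $O$ have total multiplicity $2m$ or $2m-1$, according to whether the register is blank.
* The three ends of the comparator have total multiplicity $3m$ before step 7. The total is $3m-1$ from then until step 10, and $3m-2$ from then until step 13.
* A probe has multiplicity $H$ if it has never been reduced. Otherwise it has the value set at its latest tuning, less one if it has been used since.

Each of these quantities is obtained by counting, or by finding the nearest step of a given kind, and so is in TC⁰. Summation then gives the size and first position of every group, and all the numbers $G$, $D_\tau$ and $N_\tau$.

The first position of $I$ is public at steps 1, 3 and 9, because $O$ is then blank. That of $Y$ is public at steps 12 and 13, by step 10. At step 7 the displacements caused by both $I$ and $O$ are included in $s$. Therefore $C,E,D,m,N$ are public for every transfer, and by (4) so are $\lambda$ and $\rho$.

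A probe is tuned only in a blank register or blank comparator whose first position is public. Hence the removals in (a) have public starts and multiplicities. So do those in (b) and those at the beginning of $u$. By (2) and Theorem 1, the rank of $u$ is public.

Consider step 12 of the last instruction. Its second letter has the public index $\sigma K-N_{13t-1}+2$ in $u$. This letter is the left end of $X_k$ exactly when the output is 1. This proves i).

For ii) we use Barrington's theorem [16] in its uniform form [11]. For every language in NC¹, an input can be mapped in TC⁰ to a list of permutations of $\{1,\dots,5\}$ whose product is a 5-cycle if the input is accepted, and the identity otherwise. Write each permutation as a product of at most four transpositions.

Since $\neg x=\mathrm{NOR}(x,x)$, the four instructions

$$
x_6:=\neg x_i,\qquad x_i:=\neg x_j,\qquad x_i:=\neg x_i,\qquad x_j:=\neg x_6
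$$

exchange $x_i$ and $x_j$. Begin with $x_1:=\neg x_1$, perform all the exchanges, and end with $x_1:=\neg x_1$. The output is 1 exactly when the product moves the point 1. This program has width 6, so i) gives $\sigma=52$.

For iii) we use the standard simulation of space by width (cf. [17]). Take a polynomial-time machine that uses space $O(\log^k\nu)$ on inputs of length $\nu$, where $k\ge1$. Keep its work tape, state and head positions in $O(\log^k\nu)$ bits. The scanned input bit is found by comparing the position of the input head, in turn, with each position at which the input has a 1. Thus one step of the machine is a NOR program of polynomial length and width $O(\log^k\nu)$, which can be written down in logarithmic space. Repeat it for the running time of the machine, and at least $\nu$ times, and output the bit that indicates acceptance. By i) we obtain an instance with $n\ge\nu$ and $\sigma=O(\log^k n)$. ∎
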